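# Convergent Methods for Monotone Split Variational Inequality Problems Exist Exactly When the First Space Is Reflexive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when monotone split variational inequality problems in Banach spaces can be solved by iteration. A method may use the spaces, the constraint sets and the linear operator $A:E_1\to E_2$ freely, and it learns the nonlinear operators by evaluating them. If $E_1$ is reflexive, a cyclic method converges strongly for all consistent problems with continuous monotone operators, whatever $E_2$ is. If $E_1$ is not reflexive, every method fails on some consistent variational inequality on the unit ball whose operator is the Lipschitz gradient of a convex function. Randomization and countably nested weak limits do not help. When there is no condition in the first space and $A$ has separable range, a convergent method exists if and only if $E_1/\ker A$ is separable and $A^{**}$ has the same range as $A$. We apply these results to split feasibility and quadratic minimization.

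## 1. Introduction

Throughout, $E$, $E_1$ and $E_2$ are real Banach spaces and $B_E$ is the closed unit ball of $E$. For a nonempty closed convex set $C\subset E$, a mapping $f:C\to E^*$ is called

(1) *monotone* if $\langle x-y,fx-fy\rangle\ge 0$ for all $x,y\in C$;

(2) *$1$-inverse strongly monotone* if $\langle x-y,fx-fy\rangle\ge\|fx-fy\|^2$ for all $x,y\in C$.

We write $\mathcal S(E)$ for the class of $1$-inverse strongly monotone gradients of convex functions on $E$. Its members are monotone and $1$-Lipschitz. The solution set of the variational inequality for $f$ on $C$ is
$$\mathrm{VI}(C,f)=\{u\in C:\langle v-u,fu\rangle\ge0\text{ for all }v\in C\}.$$

Korpelevich [1] solved monotone Lipschitz variational inequalities in $\mathbb R^n$ by the extragradient method. Censor and Elfving [2] and Byrne [3] studied the split feasibility problem, and Censor et al. [4] joined the two subjects. With finitely many conditions in the second space, their problem is to
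$$\text{find }x\in \mathrm{VI}(C,f)\text{ such that }Ax\in\bigcap_{i=1}^m \mathrm{VI}(Q_i,g_i).\tag{1}$$
Here $A:E_1\to E_2$ is bounded and linear, $C\subset E_1$ and $Q_i\subset E_2$ are closed and convex, and $f:C\to E_1^*$ and $g_i:Q_i\to E_2^*$ are monotone. A problem is *consistent* if it has a solution. If $E_2$ is a Hilbert space and $T_i:E_2\to E_2$ is nonexpansive with fixed point set $F(T_i)$, the choice $Q_i=E_2$, $g_i=I-T_i$ gives the problem
$$\text{find }x\in \mathrm{VI}(C,f)\text{ such that }Ax\in\bigcap_{i=1}^m F(T_i).\tag{2}$$
Tian and Jiang proved the following.

**Theorem 1** (see [5]). *If $E_1,E_2$ are Hilbert spaces, $m=1$, $f$ is monotone and Lipschitz, and (2) is consistent, then a combination of the extragradient and CQ algorithms with suitable step sizes converges weakly to a solution.*

Ali et al. [6] asked whether this extends to Banach spaces, to finite families, and to strong convergence. They proposed a cyclic method for $E_1$ uniformly smooth and $2$-uniformly convex and $E_2$ $2$-uniformly smooth. Their theorem requires $d_2<1$ in the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+d_2\|y\|^2$ on $E_2$. Taking $x=0$ shows that $d_2\ge1$, and $d_2=1$ forces the parallelogram law. We therefore keep $E_2$ a Hilbert space in (2), while in (1) it is arbitrary.

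Other Banach space methods assume uniform convexity and smoothness [7, 8], or reflexivity and a suitable Bregman function [9]. Regularization theory reaches some nonreflexive spaces by assuming a predual and weak\* continuity of $A$ [10]. All of these are sufficient conditions for particular schemes.

*Remark 1.* Behind the questions of [6] are three that concern all schemes at once.

Q1. In which spaces does some method converge for all consistent problems (1)?

Q2. Does the answer change if we accept weak convergence, randomization or repeated limits?

Q3. If only the condition in the second space is present, which operators $A$ allow a convergent method?

Theorem 2 answers Q1 and Q2. A method exists exactly when the bounded closed convex subsets of $C$ are weakly compact, and the relaxations in Q2 gain nothing. The failure is as large as possible. On the unit ball of a separable nonreflexive space, even for problems with a unique solution, no method can guarantee a limit within a distance $\rho<1$ of that solution. The center of the ball achieves distance at most $1$ with no evaluations at all.

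Theorem 3 answers Q3 for operators with separable range. It shows that a predual of $E_1/\ker A$ and weak\* continuity are necessary. Theorem 4 treats exact metric projections in a Hilbert space. Theorem 5 shows that, for deterministic methods with one limit, affine operators already force reflexivity.

The main contribution is necessity, which to our knowledge is new. Our convergent method adapts known devices: shrinking projections [6, 11] and separating half-spaces [12]. The evaluation model and the adversary technique of Section 5 come from [13], and nested limits are studied in [14]. The closest negative results we know are these:

- Vinokurov et al. [15] related regularizability of a known linear equation to the Baire class of the inverse operator.
- Kaufman [16] renormed separable nonreflexive spaces so that the norm-attaining functionals form a non-Borel set.
- Choosing a point from a closed subset of $\mathbb N^{\mathbb N}$, given its complement, is a standard non-Borel task; see [17].

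The condition in Theorem 3 is related to the semi-embeddings studied in [18].

## 2. Preliminaries

The spaces, the sets $C,Q_i$ and the operator $A$ are fixed and known. Only the nonlinear operators vary.

*Definition 1.* A *method* for a class of problems with unknown operator $G$ consists of a probability space $(\Omega,\mathbb P)$ and rules $\zeta_n,\xi_n$, defined for all lists of answers. They produce query points and iterates
$$z_n=\zeta_n(\omega,Gz_1,\dots,Gz_{n-1}),\qquad x_n=\xi_n(\omega,Gz_1,\dots,Gz_n)\in E_1 .$$
We require only that, for each $G$ in the class, each $x_n$ is a measurable function of $\omega$ with separable range. The rules need not be computable, continuous or measurable in the answers. The method is *deterministic* if it ignores $\omega$. If several operators are unknown, the method also chooses which one to evaluate. Schemes with finitely many evaluations per iteration are included by repeating iterates.

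*Definition 2.* The *nested limits* of a method form the smallest family of partial functions of $(G,\omega)$ that contains every $x_n$ and is closed under pointwise weak limits of sequences. Such a limit is defined where almost all terms are defined and converge weakly. Examples are $\lim_n x_n$ and $\lim_j\lim_k x_{n(j,k)}$.

*Definition 3.* A class of consistent problems is *strongly solvable* if some deterministic method converges in norm to a solution of every problem in it. It is *totally unsolvable* if, for every method and each of its nested limits $X$, the class contains a problem on which, almost surely, $X$ is undefined or is not a solution.

A set $C\subset E$ is *boundedly weakly compact* if $C\cap rB_E$ is weakly compact for every $r$. A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$.

**Lemma 1** (see [19, Chapters II and VII]). *A Banach space that is the closed span of a weakly compact set has an equivalent LUR norm. A separable dual space has an equivalent dual LUR norm.*

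**Lemma 2.** *Let $E$ have an LUR norm, and let $C_1\supset C_2\supset\cdots$ be convex sets with a common point. Suppose all the sets $C_n\cap rB_E$ are compact in one Hausdorff topology. Then each $C_n$ has a unique point $x_n$ of least norm, and $x_n$ converges in norm to a point of $\bigcap_nC_n$.*

*Proof.* Compactness gives existence and strict convexity gives uniqueness. The norms $\|x_n\|$ increase to some $d<\infty$. By compactness there is $x^*\in\bigcap_n(C_n\cap dB_E)$, and necessarily $\|x^*\|=d$. Since $(x_n+x^*)/2\in C_n$, we have $\|x_n+x^*\|\ge2\|x_n\|\to2d$. Hence $x_n\to x^*$. ∎

**Lemma 3.** *Let $S\subset E$ be bounded and not relatively weakly compact, and let $Z\subset E$ be a separable subspace. There are $y_n\in S$ and a linear map $R:E\to\ell_2$ such that $\|R\|\le1$, $R$ is injective on $Z$, and $Ry_n$ converges in norm to a point outside $R(E)$.*

*Proof.* Grothendieck's double limit criterion [20] gives $y_n\in S$ and $\varphi_j\in B_{E^*}$ for which the limits
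$$a=\lim_j\lim_n\varphi_j(y_n),\qquad b=\lim_n\lim_j\varphi_j(y_n)$$
exist and differ. Let $\varphi_0$ be a weak\* cluster point of $(\varphi_j)$, and put $c_j=\lim_n\varphi_j(y_n)$ for $j\ge0$. Then $c_0=b$. If $\varphi_j(x)=c_j$ for all $j\ge1$, then $\varphi_0(x)=a$. So no $x\in E$ satisfies $\varphi_j(x)=c_j$ for all $j\ge0$.

Add countably many functionals from $B_{E^*}$ that separate the points of $Z$, and enumerate all the functionals as $(\chi_j)_{j\ge1}$. Pass to a subsequence of $(y_n)$ on which they all converge, and put $Rx=(2^{-j}\chi_j(x))_j$. ∎

**Lemma 4** (see [21, Theorems 13.7, 15.1 and 22.4]).

(1) *Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

(2) *A continuous map between Polish spaces sends each Borel set on which it is injective to a Borel set.*

(3) *No class $\mathbf\Sigma^0_\alpha$ with $\alpha$ countable contains all Borel subsets of $[0,1]$.*

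**Lemma 5.** *Let $E$ be separable, and let $\tau$ be a Hausdorff topology weaker than the norm topology. There is a Borel map $E^{\mathbb N}\to E$ that sends every $\tau$-convergent sequence to its limit.*

*Proof.* The complement of the diagonal in $E\times E$ is Lindelöf. It is therefore covered by countably many products $O_i\times O_i'$ of disjoint $\tau$-open sets. Consider the pairs $((x_n),x)$ such that each $O_i$ or $O_i'$ containing $x$ contains almost all $x_n$. They form a Borel set, and each sequence occurs with at most one $x$. By Lemma 4(2), this set is the graph of a Borel map with Borel domain. Extend that map by $0$. ∎

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$, and put
$$\Delta=\{0,1\}\times\overline{\mathbb N}^{\mathbb N},\qquad \Delta'=\{0,1\}\times\mathbb N^{\mathbb N}.$$
We write points of $\Delta$ as $\beta=(\beta_0,\beta_1,\dots)$. Let $\mathcal M$ be the space of nonempty compact subsets of $\Delta$ with the Hausdorff metric. Let $\mathcal M_\emptyset$ consist of those that miss $\Delta'$. For $i=0,1$, let $\mathcal M_i$ consist of those that meet $\Delta'$ in exactly one point $\beta$, with $\beta_0=i$. The next lemma is a variant of a classical inseparability result; see [21, Section 35.A].

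**Lemma 6.** *Every Borel subset of $\mathcal M$ that contains $\mathcal M_0$ meets both $\mathcal M_\emptyset$ and $\mathcal M_1$.*

*Proof.* Let $S\subset[0,1]$ be Borel, and take a continuous bijection $\pi:F\to S$ with $F\subset\mathbb N^{\mathbb N}$ closed. The set $\{(\pi\gamma,\gamma):\gamma\in F\}$ is closed in $[0,1]\times\mathbb N^{\mathbb N}$. Take its closure in $[0,1]\times\overline{\mathbb N}^{\mathbb N}$ and adjoin $[0,1]\times\{(\infty,\infty,\dots)\}$. The section $M_t^S$ of this compact set at $t$ contains one point of $\mathbb N^{\mathbb N}$ if $t\in S$, and none otherwise. The maps
$$t\mapsto\{0\}\times M_t^S,\qquad t\mapsto(\{0\}\times M_t^S)\cup(\{1\}\times M_t^{[0,1]\setminus S})$$
both send $S$ into $\mathcal M_0$. They send its complement into $\mathcal M_\emptyset$ and $\mathcal M_1$, respectively.

Each map takes sections of a compact set. For open $O\subset\Delta$, the set of $t$ whose section lies in $O$ is open, and the set of $t$ whose section meets $O$ is $F_\sigma$. So preimages of open sets are $F_\sigma$, and preimages of $\mathbf\Sigma^0_\alpha$ sets are $\mathbf\Sigma^0_{1+\alpha}$. A counterexample of class $\mathbf\Sigma^0_\alpha$ would thus put every $S$ in $\mathbf\Sigma^0_{1+\alpha}$, contrary to Lemma 4(3). ∎

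## 3. Main Results

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a Banach space $E_1$.*

(1) *If $C$ is boundedly weakly compact, then for any $E_2$, $A$ and $Q_i$, the class of consistent problems (1) with continuous monotone $f,g_1,\dots,g_m$ is strongly solvable.*

(2) *Otherwise, the class of consistent problems $\mathrm{VI}(C,f)$ with $f\in\mathcal S(E_1)$ is totally unsolvable, even if $f$ may be evaluated anywhere in $E_1$.*

(3) *If $C$ in part (2) is separable, the problem on which a method fails can be chosen with a unique solution. Moreover, for every method, nested limit $X$ and $0<\rho<\frac12\operatorname{diam}C$, there is $f\in\mathcal S(E_1)$ with $\mathrm{VI}(C,f)=\{x^*\}$ such that, with probability at least $\frac12$, $X$ is undefined or $\|X-x^*\|>\rho$.*

When $C=E_1$ and $f=0$, problem (1) becomes
$$\text{find }x\in E_1\text{ such that }Ax\in\bigcap_{i=1}^m\mathrm{VI}(Q_i,g_i).\tag{3}$$

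**Theorem 3.** *Let $A:E_1\to E_2$ be a bounded linear operator with separable range. The following are equivalent.*

(a) *$E_1/\ker A$ is separable and $A^{**}(E_1^{**})=A(E_1)$.*

(b) *$E_1/\ker A$ is isomorphic to a separable dual space on which the operator induced by $A$ is weak\*-to-weak continuous.*

(c) *For all $Q_1,\dots,Q_m$, the class of consistent problems (3) with continuous monotone $g_i$ is strongly solvable.*

*If these conditions fail, the class of consistent problems (3) with $m=1$, $Q_1=E_2$ and $g_1\in\mathcal S(E_2)$ is totally unsolvable.*

Both theorems follow from two propositions. For the first, put $A_0=I$, $Q_0=C$, $g_0=f$, and $A_i=A$ for $i\ge1$. Let $[n]=n\bmod(m+1)$. Choose $\lambda_n\in(0,1]$ so that, for each $i$ and each $k\in\mathbb N$, infinitely many $n$ satisfy $[n]=i$ and $\lambda_n=1/k$. Starting from $C_1=\{x\in C:Ax\in Q_1\cap\dots\cap Q_m\}$, define
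$$
\begin{cases}
x_n=\text{the point of least norm in }C_n,\qquad u_n=A_{[n]}x_n,\\
v_n\text{ maximizes }\langle u_n-v,g_{[n]}u_n\rangle\text{ to within }1/n\text{ over }v\in Q_{[n]},\ \|v-u_n\|\le1,\\
t_n=u_n+\lambda_n(v_n-u_n),\\
C_{n+1}=\{x\in C_n:\langle A_{[n]}x-t_n,g_{[n]}t_n\rangle\le0\}.
\end{cases}\tag{4}
$$
Each iteration evaluates one operator twice, at points of its domain. As in [6], the convex subproblem defining $x_n$ is solved exactly.

**Proposition 1.** *Let problem (1) be consistent, with continuous monotone operators. Assume one of the following.*

(i) *$C$ is boundedly weakly compact, and $x_n$ is chosen using an equivalent LUR norm on $\overline{\operatorname{span}}\,C$.*

(ii) *$C=E_1$ is a dual space with a dual LUR norm, $f=0$, and $A$ is weak\*-to-weak continuous.*

*Then (4) is well defined and $x_n$ converges in norm to a solution.*

*Proof.* There are three steps.

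*Step 1. Every solution lies in every $C_n$.* Let $x$ be a solution and $i=[n]$. Since $t_n\in Q_i$,
$$\langle t_n-A_ix,g_it_n\rangle\ge\langle t_n-A_ix,g_iA_ix\rangle\ge0 .$$

*Step 2. The iterates exist and converge.* The intersections of $C_n$ with closed balls are weakly compact in case (i) and weak\* compact in case (ii). By Step 1 and Lemma 2, the construction continues and $x_n\to x^*\in\bigcap_nC_n$.

*Step 3. The limit is a solution.* Fix $i$ and put $u=A_ix^*\in Q_i$. Suppose $u\notin\mathrm{VI}(Q_i,g_i)$. Then some $v\in Q_i$ satisfies $\|v-u\|\le\frac12$ and $\delta:=\langle u-v,g_iu\rangle>0$. Choose $k$ such that $\|g_it-g_iu\|\le\delta/2$ whenever $t\in Q_i$ and $\|t-u\|\le2/k$.

Let $n\to\infty$ through indices with $[n]=i$ and $\lambda_n=1/k$. Then $u_n\to u$ and $g_iu_n\to g_iu$, so $\liminf\langle u_n-v_n,g_iu_n\rangle\ge\delta$. Hence $\liminf\langle u_n-v_n,g_it_n\rangle\ge\delta/2$. But $x^*\in C_{n+1}$ gives
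$$\tfrac1k\langle u_n-v_n,g_it_n\rangle=\langle u_n-t_n,g_it_n\rangle\le\langle u_n-u,g_it_n\rangle\to0,$$
a contradiction. ∎

For the second proposition we need many convex sets whose projections are reproduced exactly, at any finite set of queries, by a member of one countable family.

Let $H\neq\{0\}$ be a separable Hilbert space. Enumerate as $(D_j)_{j\ge1}$ the half-spaces $\{z:\langle z,a\rangle\le q\}$, with $a$ in a countable dense subset of $H\setminus\{0\}$ and $q$ rational. For a nonempty compact convex $K\subset H$, put $J(K)=\{j:K\subset\operatorname{int}D_j\}$. By strict separation, $K=\bigcap_{j\in J(K)}D_j$. Define
$$\psi_K=\sup_{j\in J(K)}2^{-j}\operatorname{dist}(\cdot,D_j)^2,\qquad \psi_K^k=\max_{j\in J(K),\,j\le k}2^{-j}\operatorname{dist}(\cdot,D_j)^2,$$
where an empty maximum is $0$. These functions are convex and satisfy $0\le\psi_K^k\le\psi_K\le\operatorname{dist}(\cdot,K)^2$, so they are continuous. Let $Q_K\subset Q_K^k$ be their epigraphs in $H\oplus\mathbb R$. Then $(z,0)\in Q_K$ if and only if $z\in K$. We write $P_Q$ for the metric projection onto $Q$.

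**Lemma 7.** *For each $(z,s)\in H\oplus\mathbb R$, we have $P_{Q_K^k}(z,s)=P_{Q_K}(z,s)$ for all large $k$.*

*Proof.* This is clear if $(z,s)\in Q_K$. Otherwise $P_{Q_K}(z,s)=(u,\psi_K(u))$ for some $u$.

Suppose $u\notin K$. On a small ball around $u$, one term of $\psi_K$ is bounded below by a positive number, while the terms with $j>k$ are at most $2^{-k}\operatorname{dist}(\cdot,K)^2$. So $\psi_K^k=\psi_K$ on this ball for large $k$. A locally nearest point of a convex set is globally nearest, and the claim follows.

Suppose $u\in K$. Then $(u+h,\|h\|^2)\in Q_K$ for all $h$, so $\langle z-u,h\rangle+s\|h\|^2\le0$ for all $h$. Thus $z=u$ and $s\le0$. Each $Q_K^k$ contains $(u,0)$ and lies in $H\times[0,\infty)$, so its nearest point to $(u,s)$ is also $(u,0)$. ∎

**Proposition 2.** *Let $C\subset E_1$ be nonempty, closed and convex, and let $U:E_1\to H$ be a bounded linear map into a separable Hilbert space. Assume one of the following.*

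(α) *Some bounded sequence $(y_n)$ in $C$ satisfies $Uy_n\to w\notin U(\overline{\operatorname{span}}\,C)$.*

(β) *No separable closed subspace $E_0\subset E_1$ satisfies $U(C)\subset U(E_0)$.*

*Consider the consistent problems*
$$\text{find }x\in\Gamma_Q:=\{x\in C:(Ux,0)\in Q\},\tag{5}$$
*where $Q\subset H\oplus\mathbb R$ is closed and convex and the unknown operator is $P_Q$. This class is totally unsolvable, and the problem on which a method fails can be chosen so that $U(\Gamma_Q)$ is one point.*

*If (α) holds, $U$ is injective on $C$ and $0<\rho<\frac12\operatorname{diam}C$, then for every method and nested limit $X$ there is also a $Q$ with $\Gamma_Q=\{x^*\}$ such that, with probability at least $\frac12$, $X$ is undefined or $\|X-x^*\|>\rho$.*

*Proof.* Fix a method and a nested limit $X$. Write $x_n(Q,\omega)$ for the iterates. They are defined even when $\Gamma_Q$ is empty. There are five steps.

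*Step 1. Reduction to countably many problems.* Let $K\subset\overline{U(C)}$ be nonempty, compact and convex. The zero set of $\psi_K^k$ is a neighborhood of $K$, so it meets $U(C)$. Thus $Q_K^k$ gives a consistent problem. As $K$ and $k$ vary, only countably many sets $Q_K^k$ occur. Hence all the iterates $x_n(Q_K^k,\omega)$ lie in one separable closed subspace $E_0$.

Fix $K$, $\omega$ and $n$, and apply Lemma 7 to the first $n$ queries of the run on $Q_K$. For large $k$, the run on $Q_K^k$ makes the same first $n$ queries and receives the same answers. Therefore
$$x_n(Q_K,\omega)=x_n(Q_K^k,\omega)\quad\text{for all large }k.\tag{6}$$
Since $E_0$ is weakly closed, $X(Q_K,\omega)\in E_0$ whenever it is defined.

Under (β), take $K=\{Ux\}$ with $x\in C$ and $Ux\notin U(E_0)$. Then $\Gamma_{Q_K}$ is nonempty and misses $E_0$, which finishes this case. From now on assume (α).

*Step 2. Coding compact subsets of $\Delta$.* Fix $p_0,p_1\in C$ and $\varepsilon\in(0,1)$. Put $h_n=Uy_n$ and $h_\infty=w$, and define the continuous map
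$$\Phi:\Delta\to\overline{U(C)},\qquad\Phi(\beta)=(1-\varepsilon)Up_{\beta_0}+\varepsilon\sum_{k\ge1}2^{-k}h_{\beta_k}.$$
For $\beta\in\Delta'$ we have $\Phi(\beta)=Ux_\beta$, where
$$x_\beta=(1-\varepsilon)p_{\beta_0}+\varepsilon\sum_{k\ge1}2^{-k}y_{\beta_k}\in C .$$
For $M\in\mathcal M$, let $K(M)$ be the compact convex set $\overline{\operatorname{conv}}\,\Phi(M)$. Each of its points equals $\int\Phi\,d\mu$ for a probability measure $\mu$ on $M$. Since $(y_n)$ is bounded, termwise integration gives
$$\int\Phi\,d\mu=Ux+cw,\qquad x\in\overline{\operatorname{span}}\,C,\qquad c=\varepsilon\sum_{k\ge1}2^{-k}\mu\{\beta_k=\infty\}.$$
If this point lies in $U(C)$, then (α) forces $c=0$, so $\mu$ is concentrated on $M\cap\Delta'$. Consequently
$$K(M)\cap U(C)=\begin{cases}\emptyset,&M\cap\Delta'=\emptyset,\\ \{Ux_\beta\},&M\cap\Delta'=\{\beta\}.\end{cases}\tag{7}$$

*Step 3. The output is measurable.* By compactness and convexity, $j\in J(K(M))$ if and only if $\Phi(M)\subset\operatorname{int}D_j$. This is an open condition on $M$. So $M\mapsto Q_{K(M)}^k$ takes finitely many values, each on a Borel set. Hence $x_n(Q_{K(M)}^k,\omega)$ is jointly measurable in $(M,\omega)$. By (6), so is $x_n(Q_{K(M)},\omega)$.

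Apply Lemma 5 to the weak topology of $E_0$ and use induction on the formation of $X$. We obtain a jointly measurable $Y:\mathcal M\times\Omega\to E_0$ with $Y(M,\omega)=X(Q_{K(M)},\omega)$ wherever the right side is defined.

*Step 4. Almost sure failure.* The set
$$W=\{(M,\omega):Y(M,\omega)\in C,\ UY(M,\omega)\in K(M)\}$$
is measurable, because its second condition says that $UY(M,\omega)\in D_j$ for all $j\in J(K(M))$. By Fubini's theorem,
$$\{M:\mathbb P\{\omega:(M,\omega)\in W\}>0\}$$
is Borel. By (7) it misses $\mathcal M_\emptyset$. Lemma 6 therefore gives an $M\in\mathcal M_0$ outside it. For $Q=Q_{K(M)}$, the set $U(\Gamma_Q)$ is one point, and almost surely $X$ is undefined or lies outside $\Gamma_Q$.

*Step 5. The size of the error.* Let $U$ be injective on $C$. In Step 2, choose $p_0,p_1$ with $\|p_0-p_1\|=2\rho+4\delta$ for some $\delta>0$. Choose $\varepsilon$ so small that $\|x_\beta-p_{\beta_0}\|\le\delta$ for all $\beta\in\Delta'$. By (7), each $M\in\mathcal M_0\cup\mathcal M_1$ gives a problem with a unique solution $x_\beta$.

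Suppose $\mathbb P\{\|Y(M,\cdot)-x_\beta\|\le\rho\}>\frac12$ for all these $M$. The balls of radius $\rho+\delta$ about $p_0$ and $p_1$ are disjoint. So the Borel set
$$\{M:\mathbb P\{\|Y(M,\cdot)-p_0\|\le\rho+\delta\}>\tfrac12\}$$
contains $\mathcal M_0$ and misses $\mathcal M_1$. This contradicts Lemma 6. ∎

To pass from (5) to variational inequalities, let $R:E\to\ell_2$ be linear with $\|R\|\le1$, and put $\widetilde Rx=(Rx,0)$. The gradient of $\frac12\operatorname{dist}(\widetilde Rx,Q)^2$ is
$$G_Q=\widetilde R^{\,*}(I-P_Q)\widetilde R.\tag{8}$$
It belongs to $\mathcal S(E)$, because $I-P_Q$ is firmly nonexpansive. One evaluation of $P_Q$ gives one evaluation of $G_Q$, so a method that evaluates $G_Q$ is also a method that evaluates $P_Q$.

*Proof of Theorem 2.* In part (1), $\overline{\operatorname{span}}\,C$ is the closed span of the weakly compact set $C\cap rB_{E_1}$ for large $r$. Apply Lemma 1 and Proposition 1(i).

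In part (2), apply Lemma 3 to a set $C\cap rB_{E_1}$ that is not weakly compact. Then $U=R$ satisfies (α). The set $\mathrm{VI}(C,G_Q)$ consists of the minimizers of $\operatorname{dist}(\widetilde Rx,Q)$ on $C$, so it equals $\Gamma_Q$ whenever $\Gamma_Q\ne\emptyset$. Proposition 2 gives the claim.

For part (3), take $R$ injective on $\overline{\operatorname{span}}\,C$ and use the remaining assertions of Proposition 2. ∎

*Proof of Theorem 3.* Assume (a), and let $Y=\overline{A^*(E_2^*)}\subset E_1^*$. Then $Y^*=E_1^{**}/\ker A^{**}$. The canonical map $E_1\to Y^*$ has kernel $\ker A$, and it is onto because $A$ and $A^{**}$ have the same range. So $E_1/\ker A$ is isomorphic to $Y^*$. The identity $\langle Ax,\eta\rangle=\langle x,A^*\eta\rangle$ gives weak\*-to-weak continuity. This proves (b).

Assume (b). By Lemma 1 and Proposition 1(ii), method (4), run in the dual space, converges in norm to a solution there. The quotient map from $E_1$ has a continuous right inverse by the Bartle–Graves theorem [22]. Applying it to the iterates gives (c).

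Now suppose (a) fails. We find $R:E_2\to\ell_2$ with $\|R\|\le1$ such that $U=RA$ and $C=E_1$ satisfy (α) or (β). If $A$ is not weakly compact, Lemma 3 applied to $A(B_{E_1})$ gives (α). If $A$ is weakly compact, choose $R$ injective on the separable space $\overline{A(E_1)}$. There are two cases.

- The ranges of $A$ and $A^{**}$ differ. By Goldstine's theorem and weak compactness, $A^{**}(B_{E_1^{**}})=\overline{A(B_{E_1})}$. So this closure has a point outside $A(E_1)$, and (α) holds.
- The quotient $E_1/\ker A$ is not separable. Since $\ker U=\ker A$, (β) holds.

Take $g_1=G_Q$ from (8). If $\Gamma_Q\ne\emptyset$, then $\mathrm{VI}(E_2,g_1)=\widetilde R^{-1}(Q)$, so the solution set of (3) is $\Gamma_Q$. Proposition 2 gives total unsolvability. In particular, (c) fails. ∎

**Corollary 1.** *Let $E_2$ be a Hilbert space, let $A:E_1\to E_2$ be bounded and linear, and let $C\subset E_1$ be closed and convex with nonempty interior. Consider the consistent problems (2) with $f$ monotone and Lipschitz and $T_1,\dots,T_m$ nonexpansive. The following are equivalent:*

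(a) *some method converges weakly to a solution of each of them;*

(b) *some method converges strongly to a solution of each of them;*

(c) *$E_1$ is reflexive.*

*Proof.* Such a set $C$ is boundedly weakly compact exactly when $E_1$ is reflexive. Apply Theorem 2, with $g_i=I-T_i$ for sufficiency and $T_i=I$ for necessity. ∎

*Remark 2.* If $E_1$ is separable, we may take $E_0=E_1$ in the proof of Proposition 2. By Lemma 5, the negative parts of Theorems 2 and 3 then hold for limits in any Hausdorff topology weaker than the norm topology. This includes weak\* convergence in $\ell_1$ and convergence in measure in $L_1[0,1]$.

## 4. Application to the Split Feasibility Problem

The CQ algorithm [3] uses exact metric projections, which reveal points of the unknown set. The criterion of Theorem 3 is unchanged for this more informative operator.

**Theorem 4.** *Let $E_1$ be a separable Banach space, $E_2$ a Hilbert space, and $A:E_1\to E_2$ bounded and linear. Consider the consistent problems of finding $x\in E_1$ with $Ax\in Q$, where $Q\subset E_2$ is closed and convex and is known only through evaluations of $P_Q$. This class is strongly solvable if*
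$$\overline{A(B_{E_1})}\subset A(E_1),\tag{9}$$
*and totally unsolvable otherwise.*

*Proof.* Since $A$ is weakly compact, (9) is equivalent to condition (a) of Theorem 3. If it holds, apply that theorem with $Q_1=E_2$ and $g_1=I-P_Q$.

Otherwise there are $y_n\in B_{E_1}$ with $Ay_n\to w\notin A(E_1)$. The range of $A$ is then not closed, so $A^*$ is not bounded below on any closed subspace of finite codimension. We choose $e_j\in E_2$ and $y_j'\in E_1$ alternately.

First take a unit vector $e_j$ with $\|A^*e_j\|\le4^{-j}$ that is orthogonal to $w$ and to $e_i,Ay_i'$ for all $i<j$. The finite rank map $x\mapsto(\langle Ax,e_i\rangle)_{i\le j}$ tends to $0$ along $(y_n)$ and has a bounded right inverse on its range. A small correction of some $y_n$ therefore gives $y_j'$ with
$$\|y_j'\|\le2,\qquad\|Ay_j'-w\|\le1/j,\qquad Ay_j'\perp e_1,\dots,e_j .$$

Put $H=\overline{\operatorname{span}}\{Ay_j'\}$ and $e=\sqrt3\sum_j2^{-j}e_j$. Every $e_j$ is orthogonal to $H$, and $\|e\|=1$. If $Ax\in H+te$, then
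$$\sqrt3\,2^{-j}|t|=|\langle Ax,e_j\rangle|\le4^{-j}\|x\|\quad\text{for all }j,$$
so $t=0$.

The closed subspace $C=A^{-1}(H)$ and the operator $U=P_HA$ satisfy (α), with the sequence $(y_j')$. Identify $H\oplus\mathbb R$ with $H\oplus\mathbb Re\subset E_2$. For closed convex $Q$ in this subspace, we have $A^{-1}(Q)=\Gamma_Q$ and $P_Q=P_QP_{H\oplus\mathbb Re}$. Proposition 2 completes the proof. ∎

## 5. Application to Quadratic Minimization

Theorem 2 already covers smooth convex minimization. We now show that, for deterministic methods with one limit, the obstruction remains when the gradient is affine and there are no constraints.

**Theorem 5.** *Let $E$ be a Banach space. Consider the functions $q(x)=\frac12\langle x,Lx\rangle-\langle x,b\rangle$ that attain their minimum on $E$, where $b\in E^*$ and $L:E\to E^*$ is bounded, linear, symmetric and monotone. There is a deterministic method that evaluates $\nabla q$ and converges weakly to a minimizer of every such $q$ if and only if $E$ is reflexive.*

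*Proof.* Sufficiency follows from Theorem 2(1). Suppose $E$ is not reflexive and such a method exists.

Apply Lemma 3 to $B_E$. Let $\chi_j$ be the coordinates of $R$, and let $w_0\in E^{**}$ be a weak\* cluster point of $(y_n)$. No point of $E$ agrees with $w_0$ on all the $\chi_j$. The same is then true of every $w\in E+tw_0$ with $t\neq0$.

We extend continuous affine functions from $E$ to $E^{**}$ in the canonical way. We use Helly's theorem: given $v\in E^{**}$ with $\|v\|<r$ and finitely many functionals in $E^*$, some point of $E$ of norm less than $r$ agrees with $v$ on them.

*Step 1. Building $q$ during the run.* We choose continuous affine functions $a_1,a_2,\dots$ with $|a_j|\le1$ on $B_E$, and let $q=\frac12\sum_j2^{-j}a_j^2$ up to a constant. If the $a_j$ have a common zero, their common zeros are exactly the minimizers of $q$.

At any moment, let $V$ be the span of the functions chosen so far, $N\subset E$ their common zero set, and $Z$ the set of queries already answered. Each new $a_j$ will vanish on $Z$, so it does not alter earlier answers. We maintain the following property.

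(P) Every continuous affine function agrees on $Z$ with a member of $V$.

By (P), we can *impose* any continuous affine function $a$. To do so, subtract a member of $V$ that agrees with $a$ on $Z$, rescale, and append the result. This replaces $V$ by $V+\mathbb Ra$. Initially $V=\{0\}$, $Z=\emptyset$ and $p_1=0$.

*Step 2. Phase $k$.* This phase starts with a point $p_k\in N$. Choose $e_0\in E$ that agrees with $w_0$ on the linear parts of the members of $V$. Put $w=p_k+t(w_0-e_0)$, with $t>0$ so small that $\|w-p_k\|<2^{-k}$. Every member of $V$ vanishes at $w$.

Since $N$ has finite codimension, it contains a line $p_k+\mathbb Re$. Take $\varphi\in E^*$ with $\varphi(e)=1$, and put
$$d=p_k+se,\qquad \ell(x)=\frac{\varphi(d-x)}{\varphi(d-w)}.$$
For large $s$ we have $\ell(d)=0$, $\ell(w)=1$ and $\ell\ge\frac12$ on $kB_E$. Fix this $\ell$. For $j=1,2,\dots$, do the following.

1. Impose $x\mapsto\chi_j(x-d)-\ell(x)\chi_j(w-d)$, which vanishes at $d$ and $w$.
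2. Let $z$ be the next query. Move $d$ by at most $2^{-j}$ within the infinite-dimensional affine space $N\cap\{\ell=0\}$, so that $d\notin\operatorname{aff}(Z\cup\{z\})$.
3. Since also $w\notin E$, every affine function on $\operatorname{aff}(Z\cup\{z\})$ has a continuous affine extension that vanishes at $d$ and $w$. Impose finitely many of these, so that (P) holds for $Z\cup\{z\}$.
4. Answer the query using the current partial sum of $q$, and add $z$ to $Z$. End the phase if the new iterate has norm greater than $k$.

*Step 3. Each phase ends.* Otherwise the points $d$ converge to a common zero $d_\infty$ of all the $a_j$, with $\ell(d_\infty)=0$. The resulting $q$ attains its minimum, so the iterates converge weakly to a minimizer $x$. The functions imposed in item 1 vanish at both $d_\infty$ and $x$. This gives
$$\chi_j(x-d_\infty)=\ell(x)\chi_j(w-d_\infty)\quad\text{for all }j .$$
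No point of $E$ agrees with $w$ on all the $\chi_j$, so $\ell(x)=0$. Hence $\ell(x_n)<\frac12$ and $\|x_n\|>k$ for large $n$, a contradiction.

*Step 4. Conclusion.* When phase $k$ ends, every member of $V$ still vanishes at $w$. Helly's theorem gives $p_{k+1}\in N$ with $\|p_{k+1}-p_k\|<2^{-k}$, and the next phase begins. The limit of $(p_k)$ is a common zero of all the $a_j$. So the final $q$ attains its minimum, while the iterates it produces are unbounded. This contradicts weak convergence. ∎

## 6. Examples

*Example 1.* The spaces $c_0$, $L_1[0,1]$ and $C[0,1]$ fail the Radon–Nikodým property, so they are not isomorphic to separable dual spaces. By Theorem 3, problem (3) with $m=1$ and $Q_1=E_2$ is totally unsolvable on each of them for every injective $A$.

In particular, Theorem 4 applies to the inclusion $C[0,1]\to L_2[0,1]$. No method that uses $L_2$ projections onto a closed convex set $Q$ can always find a continuous function in $Q$, even when one is known to exist.

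*Example 2.* Let $E_1=\ell_1$, and let $A$ be the inclusion into $\ell_2$. The set $A(B_{\ell_1})$ is closed, so the split feasibility problem of Theorem 4 is strongly solvable although $\ell_1$ is not reflexive.

Now add one measurement, and put $A'x=(x,\sum_kx_k)\in\ell_2\oplus\mathbb R$. For $y_n=(e_1+\dots+e_n)/n$ we have $A'y_n\to(0,1)\notin A'(\ell_1)$. By Theorem 4, the split feasibility problem for $A'$ is totally unsolvable.
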